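\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{\textbf{Fast Rates for Split Logistic Regression Ensembles\\ With Guarantees for All Coordinatewise Minimizers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split logistic regression fits $G$ sparse models jointly under a penalty on their overlap. Its known consistency theorem concerns global minimizers of a non-convex objective, has the slow rate $\sqrt{\log(p)/n}$, and deteriorates as $G$ grows. We prove an oracle inequality with leading constant one for every coordinatewise minimizer, every normalized design and every $G$. For the Lasso version of the method we find the exact level of the diversity penalty at which inconsistent local minimizers appear. We then show that diversity improves the rate. In block factor designs, models with penalized excess risk $r$ combine into an ensemble with excess risk of order $r^2+r/G$, which yields the rate $\log(p)/n$ for large ensembles. On an explicit standardized design the split ensemble attains $\log(n)/n$, whereas the Lasso and the elastic net cannot improve on $n^{-1/2}$ under any tuning.
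\end{abstract}

\noindent{\it Keywords:} Coordinatewise minimizer; Diversity penalty; Fast rates; High-dimensional classification; Oracle inequality.

\section{Introduction}

Gene expression studies typically measure thousands of predictors on few samples, and the predictors come in strongly correlated groups. Many different sparse classifiers then fit the data about equally well. Split logistic regression, proposed by \citet{CVZ21}, makes use of this redundancy. It fits $G$ penalized logistic models together, discourages them from sharing predictors, and averages their linear predictors. In their experiments the resulting ensemble predicts markedly better than a single Lasso or elastic net.

The theory of the method does not yet account for this performance. Theorem~1 of \citet{CVZ21} establishes consistency of a global minimizer, while their algorithm returns a coordinatewise minimizer. The underlying risk bound has the slow order $\sqrt{\log(p)/n}$. It also increases with the number of models and with the diversity penalty, so it is smallest when no ensemble is formed at all.

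We strengthen the theorem in each of these respects. First, we give an oracle inequality for all coordinatewise minimizers which needs no assumption on the correlations between predictors (Theorem~\ref{thm:oracle}). With an elastic net penalty, it shows that the conditions used by \citet{CVZ21} make every coordinatewise minimizer consistent. With a Lasso penalty this is false in general, and we determine the threshold exactly (Proposition~\ref{prop:threshold}). Second, we prove that for correlated blocks of predictors the ensemble squares the error of its members, up to a term that decays like $1/G$ (Theorem~\ref{thm:square}). Third, we show that this gain can be out of reach of a single elastic net by a factor of $\sqrt n/\log n$ (Theorem~\ref{thm:separation}).

Section~\ref{sec:review} fixes notation and reviews earlier guarantees. Section~\ref{sec:split} treats coordinatewise minimizers, and Section~\ref{sec:number} quantifies the benefit of adding models. Section~\ref{sec:discussion} describes limitations and open questions. Proofs are collected in the Appendix.

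\section{Guarantees for High-Dimensional Classification}\label{sec:review}

\subsection{Sparse Methods}

Let $X\in\R^{n\times p}$ be a fixed design with columns $x_1,\dots,x_p$. On $\R^n$ we use the inner product $\ip{a}{b}=n^{-1}\sum_i a_ib_i$, its norm $\|\cdot\|_n$, and $\|a\|_{n,1}=n^{-1}\sum_i|a_i|$. We assume throughout that $\|x_j\|_n\le1$, and call the design standardized if all columns have mean zero and norm one. Put $\psi(t)=\log(1+e^t)$ and $S=\psi'$. The labels $y_i\in\{0,1\}$ are independent with means $\pi_i=S(f_i^*)$ and variances $w_i=\pi_i(1-\pi_i)$. The vector of log-odds $f^*\in\R^n$ need not be linear in the predictors. The empirical loss and the excess risk are
\[
\V(\beta)=\frac1n\sum_{i=1}^n\big\{\psi((X\beta)_i)-y_i(X\beta)_i\big\},\qquad
\E(\beta)=\frac1n\sum_{i=1}^n D\big(f_i^*,(X\beta-f^*)_i\big),
\]
where $D(f,\Delta)=\psi(f+\Delta)-\psi(f)-\psi'(f)\Delta$. This is the risk analyzed by \citet{CVZ21}. As in their proof we omit the intercept, to which we return in Appendix~\ref{app:oracle}.

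When $f^*=X\beta^*$, the logistic Lasso has excess risk of order $\|\beta^*\|_1\sqrt{\log(p)/n}$ for any design. Under a compatibility condition the order is $s\log(p)/n$, where $s$ is the number of nonzero coefficients \citep{vdG08,BvdG11}; see \citet{Bach10} and \citet{ACL19} for refinements. For least squares, the slow rate cannot be avoided on some correlated designs, either by the Lasso \citep{DHL17} or by convex coordinate-separable penalties \citep{ZWJ17}. \citet{CM22} study the limitations of convex permutation-invariant penalties under Gaussian designs.

Risk bounds for stationary points of non-convex criteria were obtained by \citet{LW15} and \citet{EvdG19}. They concern separable penalties and norms, respectively, and require curvature conditions on the loss. The diversity penalty is of neither type.

\subsection{Ensemble Methods}

The diversity penalty was introduced for linear regression by \citet{CLSZ20}. They prove a slow-rate bound for global minimizers and remark that an analysis of the output of their algorithm ``seems unfeasible''. \citet{CVZ21} carry the bound over to the logistic loss. More recently, \citet{CVZ26} bound the variance of a split ensemble in terms of its overlap, and give a stylized example with a gain by a constant factor. Other ways of exploiting correlated groups include averaging predictors within estimated clusters \citep{BRvdGZ13} and averaging ridge fits on prescribed subsets of features \citep{RP23}.

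To our knowledge, no earlier result on split ensembles covers the points returned by the algorithm or shows that diversity improves the rate of convergence.

\section{Split Logistic Regression at Coordinatewise Minimizers}\label{sec:split}

The objective function of \citet{CVZ21} is
\begin{equation}\label{eq:J}
\J(\beta^1,\dots,\beta^G)=\sum_{g=1}^G\Big[\V(\beta^g)+\lambda\|\beta^g\|_1+\frac\mu2\|\beta^g\|_2^2\Big]
+\frac{\lambda_d}{2}\sum_{g=1}^G\sum_{h\ne g}\sum_{j=1}^p|\beta_j^g||\beta_j^h|.
\end{equation}
In their notation $\lambda=\alpha\lambda_s$ and $\mu=(1-\alpha)\lambda_s$, and the case $\mu=0$ is the Split-Lasso. A \emph{coordinatewise minimizer} is a point at which $\J$ cannot be lowered by changing one coefficient. Since $\J$ is convex in each coefficient, every local minimizer is such a point. We write
\[
\bar\beta=\frac1G\sum_g\beta^g,\qquad \bar\E=\frac1G\sum_g\E(\beta^g),\qquad
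\kappa=\mu+(G-1)\lambda_d,\qquad \nu=\min(\kappa,G\mu).
\]
The ensemble is the logistic model with coefficients $\bar\beta$, and $\E(\bar\beta)\le\bar\E$ by convexity. The bound behind the consistency theorem of \citet{CVZ21} reads
\begin{equation}\label{eq:old}
\E(\bar\beta)\le2\E(\beta^*)+4\lambda\|\beta^*\|_1+\kappa\|\beta^*\|_2^2,
\end{equation}
where $\beta^*$ minimizes $\E$. It is stated for global minimizers, and for $\alpha>0$ it requires $\lambda$ to be at least of order $G\sqrt{\log(p)/n}$.

Fix $\delta\in(0,1)$ and define
\[
\xi=\frac1nX^T(y-\pi),\qquad \lambda_0=\sqrt{\frac{\log(2p/\delta)}{2n}},\qquad \mathcal B=\{\|\xi\|_\infty\le\lambda_0\}.
\]
Hoeffding's inequality and a union bound give $\mathbb P(\mathcal B)\ge1-\delta$. This event involves neither $G$ nor the penalties, so these may be chosen from the data within the ranges stated below.

\begin{theorem}\label{thm:oracle}
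On $\mathcal B$, the following hold for all $G\ge1$, all $\lambda,\mu,\lambda_d\ge0$ and every coordinatewise minimizer of \eqref{eq:J}.
\begin{enumerate}
\item[(a)] For every $b\in\R^p$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$,
\[
\bar\E\le\E(b)+(\lambda+\lambda_0)\|b\|_1+\sum_{j=1}^p\frac{(\kappa|b_j|-\lambda+\lambda_0)_+^2}{4\nu}.
\]
\item[(b)] If the minimizer is global and $\lambda\ge\lambda_0$, the sum in (a) may be replaced by $\kappa\|b\|_2^2/2$.
\item[(c)] Let $f^*=X\beta^*$, where $\beta^*$ has support $T$ of size $s\ge1$. Let $\lambda\ge2\lambda_0$ and $\Lambda=2\lambda+2\kappa\|\beta^*\|_\infty$. Suppose that for some $\phi>0$
\[
\phi^2\|v_T\|_1^2\le\frac sn\sum_iw_i(Xv)_i^2\quad\text{whenever}\quad\lambda\|v_{T^c}\|_1\le2\Lambda\|v_T\|_1,
\]
and that $10\,s\Lambda^2\max_{i,j}|x_{ij}|\le\lambda\phi^2$. Then $\bar\E\le4s\Lambda^2/\phi^2$.
\end{enumerate}
\end{theorem}

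Part (b) is the logistic counterpart of Theorem~1 of \citet{CLSZ20}. It halves each term of \eqref{eq:old} and removes the factor $G$ from the requirement on $\lambda$. Parts (a) and (c) dispense with global optimality. When $\lambda\asymp\sqrt{\log(p)/n}$ and $\kappa\|\beta^*\|_\infty=O(\lambda)$, part (c) gives the rate $s\log(p)/n$ under the usual conditions for a single logistic Lasso. Part (a) has the following consequence.

\begin{cor}\label{cor:consistency}
Let $f^*=X\beta^*$, $\delta\to0$, $\lambda\ge\lambda_0$ and $\lambda\|\beta^*\|_1\to0$, and let $G$ vary with $n$. Suppose that either
\[
\text{(i)}\ \ \mu>0,\ \lambda_d=O(\mu)\ \text{and}\ \kappa\|\beta^*\|_2^2\to0,\qquad\text{or}\qquad
\text{(ii)}\ \ \kappa\|\beta^*\|_\infty\le\lambda-\lambda_0 .
\]
Then $\E(\bar\beta)\to0$ in probability, uniformly over all coordinatewise minimizers.
\end{cor}

For fixed $G$ and $\alpha\in(0,1)$, case (i) covers the regime of \citet{CVZ21}, in which $\lambda_s\asymp\lambda_d\asymp\sqrt{\log(p)/n}$ and both $\|\beta^*\|_1$ and $\|\beta^*\|_2^2$ are $o(\sqrt{n/\log p})$. The square on $\|\beta^*\|_2$ appears in their appendix but not in the statement of their theorem. Appendix~\ref{app:counter} shows that it is needed.

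For the Split-Lasso, case (ii) applies when $(G-1)\lambda_d\|\beta^*\|_\infty\le(1-\eta)\lambda$ and $\lambda\ge\lambda_0/\eta$ for some $\eta\in(0,1)$. The constant one in this threshold is exact.

\begin{prop}\label{prop:threshold}
Fix $G\ge2$, $B>0$ and $\eta>0$, and let $n\to\infty$ through multiples of $2^G$. Suppose that $\mu=0$, $0<\lambda\to0$ and $(G-1)\lambda_dB\ge(1+\eta)\lambda$. There are standardized designs with $p=2G$ and a constant $c>0$ such that, for $\beta^*=(B,\dots,B)$ and with probability tending to one, $\J$ has a strict local minimizer with $\E(\bar\beta)\ge c$.
\end{prop}

The choice $G=B=2$ and $\lambda_d=\lambda\asymp n^{-1/2}$ satisfies the hypotheses of \citet{CVZ21}. Their theorem therefore does not extend unchanged to local minimizers of the Split-Lasso. In the construction, each model places very large coefficients on two nearly collinear predictors, which makes these predictors too expensive for all other models.

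\section{The Number of Models}\label{sec:number}

All bounds so far pass through $\E(\bar\beta)\le\bar\E$, so they cannot show that the ensemble is better than its members. We now bound $\E(\bar\beta)$ directly when the predictors form blocks driven by common factors. Neither the blocks nor the factors are known to the method.

\subsection{The Gain From Diversity}

\noindent\textbf{Condition (F).} For a constant $A\ge1$ there are $K\le A$, a partition $I_0,\dots,I_K$ of the predictors ($I_0$ may be empty), and representations
\[
X=ZL+NH,\qquad f^*=Z\theta,
\]
with $Z=(z_1,\dots,z_K)\in\R^{n\times K}$ and $N\in\R^{n\times d}$ for some $d$, such that the following hold.
\begin{enumerate}
\item[(F1)] $\|z_k\|_\infty\le A$ and $1/A\le|\theta_k|\le A$. Each column of $L$ and of $H$ has $\ell_1$ norm at most $A$.
\item[(F2)] Row $k$ of $L$ is supported in $I_k$. Each row of $H$ has at most $A$ nonzero entries, all in one block.
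\item[(F3)] With $W=(Z,N)$, every $v\in\R^{K+d}$ satisfies
\[
\|v\|_2\le A\big(\|Wv\|_{n,1}+\lambda\|v\|_1\big),\qquad \|Wv\|_n\le A\big(\|v\|_2+\lambda\|v\|_1\big).
\]
\end{enumerate}

Thus the signal is carried by a few factors, and each nuisance component (a column of $N$) enters only a few predictors. The restricted eigenvalue requirement (F3) is imposed on the latent components and not on $X$. The predictors themselves may be arbitrarily correlated within a block, or even identical.

Define the penalized excess risk $P_g$ of model $g$, and its average $P$, by
\[
Q_g=\mu\|\beta^g\|_2^2+\lambda_d\sum_{h\ne g}\sum_j|\beta_j^g||\beta_j^h|,\qquad
P_g=\E(\beta^g)+\lambda(1+\|\beta^g\|_1)+Q_g,\qquad P=\frac1G\sum_gP_g .
\]

\begin{theorem}\label{thm:square}
Assume Condition (F), $\lambda\ge2\lambda_0$ and $\lambda_d>0$. There is a constant $C$, depending only on $A$, such that on $\mathcal B$ every coordinatewise minimizer of \eqref{eq:J} satisfies
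\begin{equation}\label{eq:square}
\E(\bar\beta)\le C\Big\{P^2+\Big(1+\frac1{\lambda_d}\Big)\frac PG\Big\}.
\end{equation}
Moreover, $P$ obeys the following two bounds.
\begin{enumerate}
\item[(a)] $P\le\lambda+4\E(b)+6\lambda\|b\|_1$ for every $b$ with $\kappa\|b\|_\infty\le\lambda/4$.
\item[(b)] $P\le\lambda+G^{-1}\sum_g\{2\E(b^g)+3\lambda\|b^g\|_1+\mu\|b^g\|_2^2\}$ for all $b^1,\dots,b^G$ with disjoint supports such that $\J(\beta^1,\dots,\beta^G)\le\J(b^1,\dots,b^G)$. Global minimizers satisfy this last inequality automatically.
\end{enumerate}
\end{theorem}

If the data admit one well-spread good model, as in (a), or $G$ disjoint good models, as in (b), then $P=O(\lambda)$. For $\lambda_d\ge1$ the slow rate $\lambda$ in \eqref{eq:old} then improves to $\lambda^2+\lambda/G$. There are two reasons for this. Each model is stationary under rescaling its coefficients in one block, which forces its error along each factor to be of order $P$ rather than $\sqrt P$. The remaining errors lie in nuisance directions, where the diversity penalty makes them nearly orthogonal across models. The first effect is related to the fast rate for projections of the Lasso in Theorem~1 of \citet{DHL17}.

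As a first application, consider random blocks of equicorrelated predictors. Let all entries of $z_1,\dots,z_K,e_1,\dots,e_p\in\R^n$ be independent draws from a fixed, centered, non-degenerate law on $[-1/2,1/2]$. Set $x_j=z_k+e_j$ for $j\in I_k$, $k\ge1$, and $x_j=e_j$ for $j\in I_0$. Let $f^*=Z\theta$, where $K$ and $\theta$ are fixed and all $\theta_k\ne0$.

\begin{cor}\label{cor:blocks}
There are $c,C>0$, depending only on $\theta$ and the law of the entries, with the following property. Let $2\le p\le e^{cn}$, $\delta=1/p$, $\lambda=2\lambda_0$, $\mu=0$ and $\lambda_d=1$, and suppose that $|I_k|\ge4G\|\theta\|_\infty/\lambda$ for $1\le k\le K$. Then, with probability at least $1-1/p-2e^{-cn}$, every coordinatewise minimizer satisfies
\[
\E(\bar\beta)\le C\Big(\frac{\log p}{n}+\frac1G\sqrt{\frac{\log p}{n}}\Big).
\]
\end{cor}

The bound decreases in $G$ until it reaches the order $\log(p)/n$ at $G\asymp\sqrt{n/\log p}$. This is consistent with the diminishing returns that \citet{CVZ21} observe empirically. Here $\kappa=G-1$ diverges, so the gain occurs outside the tuning regime of their theorem.

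\subsection{Comparison With a Single Model}

Corollary~\ref{cor:blocks} does not by itself show that several models are needed. Indeed, $G$ copies of the elastic net \citep{ZH05} with penalty $\lambda\|\beta\|_1+\kappa\|\beta\|_2^2/2$ always form a coordinatewise minimizer, by \eqref{eq:kkt} below. A separation from the elastic net must therefore use the value of the objective, as Theorem~\ref{thm:square}(b) does.

Let $n=4^k$ and $M=\sqrt n/2-1$. Appendix~\ref{app:separation} gives explicit orthogonal sign vectors $z,e_1,\dots,e_{2M}$. We take $f^*=z$ and the $p=3M$ standardized predictors
\begin{equation}\label{eq:design}
x_{l,\pm}=\frac{z\pm e_l}{\sqrt2}\quad(1\le l\le M),\qquad x_l=\frac{z+e_l}{\sqrt2}\quad(M<l\le2M).
\end{equation}
All correlations between distinct predictors equal $0$ or $1/2$. The model is well specified with two active predictors: $f^*=Xb^l$, where $b^l$ puts the coefficient $1/\sqrt2$ on each of $x_{l,+}$ and $x_{l,-}$. The paired columns are modeled on Example~2 of \citet{DHL17}. The unpaired columns are added to defeat penalties that spread weight over many predictors.

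\begin{theorem}\label{thm:separation}
There are absolute constants $c,C>0$ such that, for the design \eqref{eq:design}, both of the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] Let $\delta=1/n$, $\lambda=2\lambda_0$, $\mu=0$, $\lambda_d\ge1$ and $G\le M$. Every global minimizer of $\J$, and more generally every coordinatewise minimizer with objective at most $\J(b^1,\dots,b^G)$, satisfies
\[
\E(\bar\beta)\le C\Big(\frac{\log n}{n}+\frac1G\sqrt{\frac{\log n}{n}}\Big).
\]
In particular, $\E(\bar\beta)\le2C\log(n)/n$ if $G\ge\sqrt{n/\log n}$.
\item[(b)] Simultaneously for all convex $\Omega:\R^p\to\R$ that are invariant under permutations of the coordinates, every minimizer $\hat\beta$ of $\V+\Omega$ satisfies $\E(\hat\beta)\ge c/\sqrt n$.
\end{enumerate}
\end{theorem}

Part (b) includes the Lasso, ridge regression, the elastic net and sorted $\ell_1$ penalties, even when they are tuned with knowledge of $f^*$. Slow rates for convex penalties are a familiar phenomenon (Section~\ref{sec:review}), and the point here is that the split ensemble escapes them on the same design. Up to logarithms the gap is as large as possible, because the Lasso attains $\sqrt{\log(n)/n}$ by Theorem~\ref{thm:oracle} and $1/n$ is the parametric rate.

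Global optimization is not needed in part (a). For $G\le M/2$, let the models in turn take the best Lasso fit on two predictors not used by earlier models. This costs $O(Gp^2)$ two-variable fits. An untouched pair $x_{l,\pm}$ is available at every step, so the resulting objective is at most $\J(b^1,\dots,b^G)$. Part (a) then applies to any coordinatewise minimizer reached by descent from this starting point.

\section{Discussion and Future Directions}\label{sec:discussion}

We extended the consistency of split logistic regression from global minimizers to all coordinatewise minimizers, and showed that diversity can turn the slow rate into the fast one. The results also explain a role of the ridge term. A ridge penalty comparable to $\lambda_d$ excludes the inconsistent local minimizers that the Split-Lasso can have.

Some questions remain open. As in \citet{CVZ21}, the risk is evaluated at the observed design points. Theorem~\ref{thm:square} assumes a bounded number of factors, each with a non-vanishing effect, and it improves the order of the risk only when $G$ grows with $n$. We do not know whether its dependence on $G$ is optimal. It would also be useful to know whether the warm starts used in practice reach objective values as low as those required in Theorem~\ref{thm:separation}(a).

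\appendix
\section*{Appendix}

Appendix~\ref{app:A} proves the results of Section~\ref{sec:split}, and Appendix~\ref{app:B} proves those of Section~\ref{sec:number}.

\section{Ensemble Asymptotics}\label{app:A}

\subsection{Preliminaries}

Let $\chi(t)=t^2/(2+t)$, which is convex and increasing on $[0,\infty)$. The next lemma uses the self-concordance argument of \citet{Bach10}.

\begin{lemma}\label{lem:loss}
For all real $f$ and $\Delta$,
\begin{enumerate}
\item[(i)] $\psi''(f)\chi(|\Delta|)\le D(f,\Delta)\le\Delta^2/8$;
\item[(ii)] $|S(f+\Delta)-S(f)-\psi''(f)\Delta|\le D(f,\Delta)$;
\item[(iii)] $2\{S(f+\Delta)-S(f)\}^2\le D(f,\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $D(f,\Delta)=\Delta^2\int_0^1(1-t)\psi''(f+t\Delta)\,dt$ and $|\psi'''|\le\psi''\le1/4$. This gives the upper bound in (i). The expression inside the absolute value in (ii) is the same integral with $\psi'''$ in place of $\psi''$, which gives (ii). Next, $\psi''(f+t\Delta)\ge\psi''(f)e^{-t|\Delta|}$, so $D\ge\psi''(f)(e^{-|\Delta|}+|\Delta|-1)$. The inequality $e^{-t}+t-1\ge\chi(t)$ is equivalent to $(2+t)e^{-t}+t-2\ge0$, whose left side vanishes at zero and is nondecreasing. Finally, $D$ is the Kullback--Leibler divergence between two Bernoulli laws, and (iii) is Pinsker's inequality.
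\end{proof}

By (i) and Jensen's inequality, with $w_{\min}=\min_iw_i$,
\begin{equation}\label{eq:l1}
\E(\beta)\ge w_{\min}\,\chi\big(\|X\beta-f^*\|_{n,1}\big).
\end{equation}

Put $u_j^g=\lambda+\lambda_d\sum_{h\ne g}|\beta_j^h|$. A point is a coordinatewise minimizer if and only if, for all $j$ and $g$,
\begin{equation}\label{eq:kkt}
\ip{x_j}{y-S(X\beta^g)}=\mu\beta_j^g+u_j^g\sigma_j^g,\qquad\text{where }|\sigma_j^g|\le1,\quad\sigma_j^g\beta_j^g=|\beta_j^g|.
\end{equation}
The left side is $-\partial_j\V(\beta^g)$. We also have
\begin{equation}\label{eq:linear}
\V(\beta)-\V(b)=\E(\beta)-\E(b)-\xi^T(\beta-b).
\end{equation}
By convexity, $\V(\beta^g)-\V(b)\le\nabla\V(\beta^g)^T(\beta^g-b)$. Hence, for every $b$,
\begin{equation}\label{eq:basic}
\E(\beta^g)\le\E(b)+\xi^T(\beta^g-b)+\mu(\beta^g)^T(b-\beta^g)+\sum_ju_j^g\big(|b_j|-|\beta_j^g|\big).
\end{equation}
Let $a_j=G^{-1}\sum_g|\beta_j^g|$ and $\bar Q=G^{-1}\sum_gQ_g$, with $Q_g$ as in Section~\ref{sec:number}. The average of $u_j^g$ over $g$ is $\lambda+(G-1)\lambda_da_j$. Averaging \eqref{eq:basic} therefore gives, on $\mathcal B$,
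\begin{equation}\label{eq:avg}
\bar\E+\bar Q+(\lambda-\lambda_0)\|a\|_1\le\E(b)+(\lambda+\lambda_0)\|b\|_1+\kappa\sum_ja_j|b_j|.
\end{equation}
If $\J(\beta^1,\dots,\beta^G)\le\J(b^1,\dots,b^G)$, then \eqref{eq:linear} gives, on $\mathcal B$,
\begin{equation}\label{eq:global}
\bar\E+\frac{\bar Q}2+(\lambda-\lambda_0)\|a\|_1\le\frac1G\sum_g\big\{\E(b^g)+(\lambda+\lambda_0)\|b^g\|_1\big\}+\frac{\bar Q_b}{2},
\end{equation}
where $\bar Q_b$ is the value of $\bar Q$ at $(b^1,\dots,b^G)$.

\subsection{Oracle Inequality Proof}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
(a) Let $q_j=G^{-1}\sum_g(\beta_j^g)^2$, so that $a_j^2\le q_j\le Ga_j^2$ and
\[
\bar Q=\sum_j\big\{\mu q_j+\lambda_d(Ga_j^2-q_j)\big\}.
\]
Each summand is affine in $q_j$, with values $\kappa a_j^2$ and $G\mu a_j^2$ at the two endpoints. Thus $\bar Q\ge\nu\|a\|_2^2$, and \eqref{eq:avg} yields
\[
\bar\E\le\E(b)+(\lambda+\lambda_0)\|b\|_1+\sum_j\big\{(\kappa|b_j|-\lambda+\lambda_0)a_j-\nu a_j^2\big\}.
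\]
Maximizing each summand over $a_j\ge0$ proves (a).

(b) Take $b^1=\dots=b^G=b$ in \eqref{eq:global}, for which $\bar Q_b=\kappa\|b\|_2^2$.

(c) Use \eqref{eq:basic} with $b=\beta^*$ and write $v^g=\beta^g-\beta^*$. The ridge term is at most $\mu\|\beta^*\|_\infty\|v_T^g\|_1$. Since $(|\beta_j^*|-|\beta_j^g|)_+\le\min(|\beta_j^*|,|v_j^g|)$ and $|\beta_j^h|\le|\beta_j^*|+|v_j^h|$, the diversity terms satisfy
\[
|\beta_j^h|\big(|\beta_j^*|-|\beta_j^g|\big)\le|\beta_j^*|\big(|v_j^g|+|v_j^h|\big).
\]
Also $\|\beta^*\|_1-\|\beta^g\|_1\le\|v^g_T\|_1-\|v^g_{T^c}\|_1$ and $\xi^Tv^g\le\lambda\|v^g\|_1/2$. Summing over $g$ gives
\begin{equation}\label{eq:cone}
\sum_g\Big\{\E(\beta^g)+\frac\lambda2\|v_{T^c}^g\|_1-\Lambda\|v_T^g\|_1\Big\}\le0.
\end{equation}
Let $\Gamma=s/\phi^2$. It suffices to show that each summand is at least $\E(\beta^g)/2-2\Lambda^2\Gamma$. Write $t=\|v_T^g\|_1$ and $\E_g=\E(\beta^g)$. The claim is immediate if $\lambda\|v^g_{T^c}\|_1>2\Lambda t$. Otherwise $\|v^g\|_1\le5\Lambda t/(2\lambda)$, because $\Lambda\ge2\lambda$, and the last assumption in (c) gives $\|Xv^g\|_\infty\le t/(4\Lambda\Gamma)$. The compatibility condition and Lemma~\ref{lem:loss}(i) now imply
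\[
t^2\le\Gamma\E_g\big(2+\|Xv^g\|_\infty\big)\le2\Gamma\E_g+\frac{t\E_g}{4\Lambda}.
\]
Therefore $\Lambda t\le\Lambda\sqrt{2\Gamma\E_g}+\E_g/4\le2\Lambda^2\Gamma+\E_g/2$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistency}]
Apply Theorem~\ref{thm:oracle}(a) with $b=\beta^*$. In case (ii) the sum vanishes. In case (i) it is at most $\kappa^2\|\beta^*\|_2^2/(4\nu)$, and $\kappa/\nu\le\max(1,\lambda_d/\mu)$ is bounded.
\end{proof}

\paragraph{Intercepts.}
Suppose that each model has an unpenalized intercept $\beta_0^g$ and that $m=\min(\bar y,1-\bar y)>0$. The fitted probabilities of each model then average to $\bar y$. If $\beta_0^g>0$, Markov's inequality shows that $|(X\beta^g)_i|>\beta_0^g/2$ for a fraction at most $2\|\beta^g\|_1/\beta_0^g$ of the observations. For the others, the fitted probability of class zero is at most $e^{-\beta_0^g/2}\le1/\beta_0^g$. With the symmetric argument for $\beta_0^g<0$, we get $|\beta_0^g|\le(1+2\|\beta^g\|_1)/m$. Include the constant column in the definitions of $\lambda_0$ and $\mathcal B$. The only new term in \eqref{eq:basic} is then at most $\lambda_0(|\beta_0^g|+|b_0|)$, and likewise in \eqref{eq:global}. Thus Theorem~\ref{thm:oracle}(a) and (b) remain valid with $\lambda_0(1+2/m)$ in place of $\lambda_0$ and with the additional term $\lambda_0(|b_0|+1/m)$.

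\subsection{Necessity of the Conditions}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Choose $z_1,\dots,z_G\in\{-1,1\}^n$ so that all $2^G$ sign patterns occur equally often, and put $z_{-g}=\sum_{h\ne g}z_h$. For $\tau\in\R^G$, let $R(\tau)$ be the excess risk of the log-odds $\sum_h\tau_hz_h$ when the truth is $2B\sum_hz_h$. The function $R$ does not depend on $n$. It is smooth and symmetric, has a positive definite Hessian, and is minimized at $2B\mathbf 1$. By symmetry, $\mathbf 1$ is an eigenvector of the Hessian at that point, with some eigenvalue $\gamma>0$.

Let $r(a,t)=R(a,t,\dots,t)$. By the inverse function theorem, for small $\omega>0$ the equation $\nabla r=(0,-\omega)$ has a solution $(a_\omega,t_\omega)=(2B,2B)+O(\omega)$. At $(a_\omega,t_\omega,\dots,t_\omega)$ the first partial derivative of $R$ is zero and each of the others is $-\omega/(G-1)$. Expanding their sum gives
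\[
\gamma\{a_\omega+(G-1)t_\omega-2BG\}=-\omega+O(\omega^2).
\]
We may therefore fix $\omega>0$ such that
\begin{equation}\label{eq:omega}
(1+\eta)t_\omega>2B,\qquad a_\omega+(G-1)t_\omega\ne2BG.
\end{equation}
Since $t_\omega>0$, the point $(a_\omega,t_\omega)$ is the unique minimizer of $r(a,t)+\omega|t|$.

Set $\varepsilon=\lambda/\omega$ and $\varrho=\{1-(G-1)\varepsilon^2\}^{1/2}$, and take the columns $x_{g,\pm}=\varrho z_g\pm\varepsilon z_{-g}$. They are standardized, and $f^*=2B\varrho\sum_hz_h$. Let $\beta^g$ be the Lasso fit that uses only $x_{g,+}$ and $x_{g,-}$. Reparametrize its two coefficients by $a=\varrho(\beta_++\beta_-)$ and $t=\varepsilon(\beta_+-\beta_-)$. The log-odds are then $az_g+tz_{-g}$, and the penalty is $\max(\lambda|a|/\varrho,\omega|t|)$. The criterion is convex and, up to a constant, converges pointwise in probability to $r(a,t)+\omega|t|$. For convex functions such convergence is uniform on compact sets \citep{Pollard91}, so the minimizer converges in probability to $(a_\omega,t_\omega)$. In particular, $\varepsilon|\beta^g_{g,\pm}|\to t_\omega/2$.

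For $h\ne g$, the derivative of $\V$ at $\beta^g$ with respect to the coefficient of $x_{h,\pm}$ converges in probability to $-\omega/(G-1)$. The corresponding weight satisfies
\[
u^g_{h,\pm}\ge\lambda_d|\beta^h_{h,\pm}|\ge\frac{\omega}{G-1}\cdot\frac{(1+\eta)t_\omega}{2B}-o_P(1).
\]
By \eqref{eq:omega}, with probability tending to one each of these weights strictly exceeds the absolute derivative. By continuity the same holds in a neighborhood of $(\beta^1,\dots,\beta^G)$. In that neighborhood, resetting a nonzero coefficient $\beta^g_{h,\pm}$, $h\ne g$, to zero strictly lowers $\J$. Once all of them vanish, $\J$ is a sum of $G$ strictly convex Lasso criteria, which are minimized by the $\beta^g$. The point is thus a strict local minimizer.

Its ensemble log-odds converge to $G^{-1}\{a_\omega+(G-1)t_\omega\}\sum_hz_h$. By \eqref{eq:omega}, $\E(\bar\beta)$ converges in probability to a positive constant.
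\end{proof}

\paragraph{The square on $\|\beta^*\|_2$.}
With $z_1,z_2$ as above and $\varepsilon=n^{-1/3}$, take the two columns $(1-\varepsilon^2)^{1/2}z_1\pm\varepsilon z_2$ and $\beta^*=(1,-1)/(2\varepsilon)$. Then $f^*=z_2$, and both $\|\beta^*\|_1$ and $\|\beta^*\|_2$ are $o(\sqrt n)$. Let $\alpha=1/2$ and $\lambda_s\asymp n^{-1/2}$. Comparing a global minimizer with zero gives $\mu\|\bar\beta\|_2^2\le2\log2$. Hence $\ip{X\bar\beta}{z_2}=O(n^{-1/12})$ and $\|X\bar\beta-f^*\|_{n,1}\ge1-o(1)$. By \eqref{eq:l1}, the ensemble is inconsistent.

\section{The Effect of Diversity}\label{app:B}

\subsection{Fast Rate Proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
For (a), inequality \eqref{eq:avg} gives $\bar\E+\bar Q+\lambda\|a\|_1/4\le\E(b)+3\lambda\|b\|_1/2$, and $P=\lambda+\bar\E+\bar Q+\lambda\|a\|_1$. Part (b) follows in the same way from \eqref{eq:global}, because $\bar Q_b=\mu G^{-1}\sum_g\|b^g\|_2^2$ for disjoint supports.

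We turn to \eqref{eq:square}. Below, $C$ depends only on $A$ and may change from line to line. Since $\|f^*\|_\infty\le A^3$, we have $w_{\min}\ge1/C$. Write
\[
t^g=L\beta^g-\theta,\quad d^g=H\beta^g,\quad v^g=(t^g,d^g),\quad \Delta^g=X\beta^g-f^*=Wv^g,\quad \rho^g=S(X\beta^g)-\pi,
\]
and let bars denote averages over $g$.

\emph{Step 1: individual errors.} By (F1), $\|v^g\|_1\le2A\|\beta^g\|_1+A^2$. By \eqref{eq:l1}, $\|\Delta^g\|_{n,1}\le C(\sqrt{P_g}+P_g)$. Together with (F3) and Lemma~\ref{lem:loss}(iii), this gives
\begin{equation}\label{eq:step1}
\lambda\|v^g\|_1\le CP_g,\qquad\|v^g\|_2\le C\big(\sqrt{P_g}+P_g\big),\qquad\|\rho^g\|_n\le\min\big(1,\sqrt{P_g}\big).
\end{equation}

\emph{Step 2: the factor directions.} Fix $k\in\{1,\dots,K\}$, and let $\beta^{g,k}$ agree with $\beta^g$ on $I_k$ and vanish elsewhere. Multiplying \eqref{eq:kkt} by $\beta_j^g$ and summing over $j\in I_k$ gives
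\[
0\le\ip{X\beta^{g,k}}{y-S(X\beta^g)}\le\lambda\|\beta^g\|_1+Q_g\le P_g .
\]
Since $|\xi^T\beta^{g,k}|\le P_g$ on $\mathcal B$, it follows that $|\ip{X\beta^{g,k}}{\rho^g}|\le2P_g$.

By (F2), $X\beta^{g,k}-\theta_kz_k=Wv^{g,k}$, where $v^{g,k}$ is obtained from $v^g$ by setting some coordinates to zero. It retains $t_k^g$ and those $d_l^g$ for which row $l$ of $H$ is supported in $I_k$. Hence (F3) and \eqref{eq:step1} yield
\[
|\ip{X\beta^{g,k}-\theta_kz_k}{\rho^g}|\le C\big(\sqrt{P_g}+P_g\big)\min\big(1,\sqrt{P_g}\big)\le CP_g .
\]
As $|\theta_k|\ge1/A$, we obtain $|\ip{z_k}{\rho^g}|\le CP_g$. Let $w\Delta^g$ denote the entrywise product. Lemma~\ref{lem:loss}(ii) gives $\|\rho^g-w\Delta^g\|_{n,1}\le\E(\beta^g)$, and $\|z_k\|_\infty\le A$, so $|\ip{z_k}{w\Delta^g}|\le CP_g$. The inner product is now linear in $\Delta^g$, and averaging gives
\begin{equation}\label{eq:step2}
|\ip{z_k}{w\bar\Delta}|\le CP,\qquad1\le k\le K.
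\end{equation}

\emph{Step 3: the nuisance directions.} For each predictor $j$ choose a model $g(j)$ that maximizes $|\beta_j^g|$. Put $m_j=\sum_g|\beta_j^g|$ and $r_j=m_j-|\beta_j^{g(j)}|$. Then
\[
r_j^2\le m_jr_j\le m_j^2-\sum_g(\beta_j^g)^2=\sum_g\sum_{h\ne g}|\beta_j^g||\beta_j^h|,
\]
so $\|r\|_2^2\le GP/\lambda_d$. For row $l$ of $H$, the set $\mathcal G_l=\{g(j):H_{lj}\ne0\}$ has at most $A$ elements, and
\[
G|\bar d_l|\le\sum_{g\in\mathcal G_l}|d_l^g|+\sum_j|H_{lj}|\,r_j .
\]
Each sum has at most $A$ nonzero terms. Squaring, applying the Cauchy--Schwarz inequality and summing over $l$, we get
\[
G^2\|\bar d\|_2^2\le2A\sum_g\|d^g\|_2^2+2A^3\|r\|_2^2\le C\Big(GP+\sum_gP_g^2+\frac{GP}{\lambda_d}\Big).
\]
Since $\sum_gP_g^2\le G^2P^2$, this shows that $\|\bar d\|_2\le C\epsilon$, where $\epsilon^2=P^2+(1+1/\lambda_d)P/G$.

\emph{Step 4: conclusion.} By \eqref{eq:step1}, $\lambda\|\bar v\|_1\le CP$. Hence (F3) gives $\|N\bar d\|_n\le C\epsilon$ and $\|\bar t\|_1\le\sqrt K\|\bar v\|_2\le C(\|\bar\Delta\|_n+P)$. Using $\bar\Delta=Z\bar t+N\bar d$ and \eqref{eq:step2},
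\[
w_{\min}\|\bar\Delta\|_n^2\le\ip{Z\bar t}{w\bar\Delta}+\ip{N\bar d}{w\bar\Delta}\le CP\big(\|\bar\Delta\|_n+P\big)+C\epsilon\|\bar\Delta\|_n .
\]
As $P\le\epsilon$, we conclude that $\|\bar\Delta\|_n\le C\epsilon$. Finally, $\E(\bar\beta)\le\|\bar\Delta\|_n^2/8$ by Lemma~\ref{lem:loss}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Take $N=(e_1,\dots,e_p)$, let $H$ be the identity, and let row $k$ of $L$ be the indicator of $I_k$. Then (F1) and (F2) hold, and $\|x_j\|_n\le1$. We verify (F3) by a standard net argument \citep[see][Chapters 2 and 4]{Vershynin18}.

For a fixed unit vector $v$, the entries of $Wv$ are independent and identically distributed. They have a fixed positive variance and are sub-Gaussian uniformly in $v$. By H\"older's inequality, their first absolute moment is bounded below. Bernstein's inequality therefore gives constants such that
\[
c_1\le\|Wv\|_{n,1}\le\|Wv\|_n\le C_1
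\]
with probability at least $1-2e^{-c_2n}$. Let $m=\lfloor c_3n/\log p\rfloor$ and $\eta=c_1/(4C_1)$. The unit spheres of the coordinate subspaces of dimension $\min(m,K+p)$ have $\eta$-nets with at most $\{3(K+p)/\eta\}^m$ points in total. Choose $c_3$ and then $c$ small enough. Then $m\ge1$, and the display holds at all net points with probability at least $1-2e^{-cn}$. Approximation by net points gives
\[
\tfrac12c_1\|v\|_2\le\|Wv\|_{n,1}\le\|Wv\|_n\le2C_1\|v\|_2
\]
for every $v$ with at most $m$ nonzero entries. Split a general $v$ into pieces $v^{(0)},v^{(1)},\dots$ of at most $m$ coordinates each, filled in order of decreasing magnitude. Then $\sum_{i\ge1}\|v^{(i)}\|_2\le\|v\|_1/\sqrt m\le C\lambda\|v\|_1$, and (F3) follows from the triangle inequality.

Now condition on such a design. Let $b_j=\theta_k/|I_k|$ for $j\in I_k$, $k\ge1$, and $b_j=0$ on $I_0$. Then $\|b\|_1=\|\theta\|_1$ and $\|b\|_\infty\le\lambda/(4G)$. Hence $\kappa\|b\|_\infty\le\lambda/4$ and $\|b\|_2^2\le C\lambda$. Since $Xb-f^*=Nb$ and $\lambda$ is bounded, Lemma~\ref{lem:loss}(i) and (F3) give $\E(b)\le C\lambda$. Theorem~\ref{thm:square}(a) yields $P\le C\lambda$, and the result follows from \eqref{eq:square}.
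\end{proof}

\subsection{Separation Proof}\label{app:separation}

We use the classical construction of four-wise independent signs \citep{ABI86}. Let $\mathbb F$ be the field with $2^k$ elements, and index the observations by $(a,b)\in\mathbb F^2$. Each nonzero $\gamma\in\mathbb F$ defines the sign vector $(-1)^{\mathrm{Tr}(a\gamma+b\gamma^3)}$. There are $2M+1$ of them, which we name $z,e_1,\dots,e_{2M}$.

The product of any one to four distinct such vectors has mean zero. Indeed, a nonzero mean would require $\sum\gamma_i=\sum\gamma_i^3=0$. The first equation is impossible for one or two elements. For three or four elements it implies $\sum\gamma_i^3=(\gamma_1+\gamma_2)(\gamma_1+\gamma_3)(\gamma_2+\gamma_3)\ne0$. Consequently $W=(z,e_1,\dots,e_{2M})$ satisfies $n^{-1}\sum_i(Wv)_i^4\le3\|v\|_2^4$, and by H\"older's inequality
\begin{equation}\label{eq:khintchine}
\|v\|_2=\|Wv\|_n\le\sqrt3\,\|Wv\|_{n,1}.
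\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
(a) By \eqref{eq:khintchine}, Condition (F) holds with $K=1$, $\theta=1$ and $A=2$, with all predictors in $I_1$. The vectors $b^1,\dots,b^G$ have disjoint supports, zero excess risk and $\ell_1$ norm $\sqrt2$. Theorem~\ref{thm:square}(b) gives $P\le6\lambda$. The claim follows from \eqref{eq:square}, since $\lambda\asymp\sqrt{\log(n)/n}$.

(b) All variances $w_i$ equal $w_0=S(1)S(-1)\le1/4$. Put $\zeta_l=\ip{e_l}{y-\pi}$ and
\[
U=\big\{l:\ M<l\le2M,\ \zeta_l\ge\sqrt{w_0/n}\big\}.
\]
The variables $\sqrt{n/w_0}\,\zeta_l$ are uncorrelated, have unit variance, and are sums of independent centered terms of size $O(n^{-1/2})$. By the Lindeberg theorem, along any sequence of pairs of distinct indices they converge to two independent standard normal variables. The mean of $|U|/M$ therefore tends to $1-\Phi(1)>1/7$, where $\Phi$ is the standard normal distribution function, and its variance tends to zero. Thus $|U|\ge M/7$ with probability tending to one. We work on this event, which does not depend on $\Omega$.

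Let $\hat\beta$ minimize $\V+\Omega$, and put $\hat r=y-S(X\hat\beta)$ and $g_j=\ip{x_j}{\hat r}$. Then $(g_j)$ is a subgradient of $\Omega$ at $\hat\beta$. Exchanging two coordinates of $\hat\beta$ leaves $\Omega$ unchanged, so the subgradient inequality gives
\begin{equation}\label{eq:monotone}
(g_j-g_{j'})(\hat\beta_j-\hat\beta_{j'})\ge0\qquad\text{for all }j,j'.
\end{equation}
Write $X\hat\beta=tz+\sum_ld_le_l$ and $\varrho^2=(t-1)^2+\|d\|_2^2=\|X\hat\beta-f^*\|_n^2$. We claim that
\begin{equation}\label{eq:claim}
\varrho^2\ge\min\Big\{\frac1{4(2M+1)},\ \frac{Mw_0}{8n}\Big\}.
\end{equation}

Suppose that $\varrho^2\le1/\{4(2M+1)\}$, so that $|t-1|+\|d\|_1\le1/2$. With $m_l=\min(\hat\beta_{l,+},\hat\beta_{l,-})$ we have
\[
t=\sum_{l\le M}\big(\sqrt2\,m_l+|d_l|\big)+\sum_{l>M}d_l .
\]
Hence $\sqrt2\sum_{l\le M}m_l\ge1/2$, and in some pair both coefficients are at least $1/(2\sqrt2M)$. The two values of $g_j$ in that pair average to $\ip{z}{\hat r}/\sqrt2$. One of its members $j_0$ therefore satisfies
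\[
\hat\beta_{j_0}\ge\frac1{2\sqrt2M},\qquad g_{j_0}\le\frac{\ip{z}{\hat r}}{\sqrt2}.
\]

Let $\tau_l=\ip{e_l}{S(X\hat\beta)-\pi}$. For $l\in U$ we have $\sqrt2\,g_l=\ip{z}{\hat r}+\zeta_l-\tau_l$. If $\tau_l<\zeta_l$, then $g_l>g_{j_0}$, and \eqref{eq:monotone} gives
\[
d_l=\frac{\hat\beta_l}{\sqrt2}\ge\frac1{4M}\ge\sqrt{\frac{w_0}{n}} .
\]
Otherwise $\tau_l\ge\zeta_l\ge\sqrt{w_0/n}$. In both cases $d_l^2+\tau_l^2\ge w_0/n$. Since $S$ is $1/4$-Lipschitz, Bessel's inequality gives $\sum_l\tau_l^2\le\varrho^2/16$. Summing over $U$, we obtain $17\varrho^2/16\ge Mw_0/(7n)$, which proves \eqref{eq:claim}.

Both terms in \eqref{eq:claim} are of order $n^{-1/2}$. By \eqref{eq:l1} and \eqref{eq:khintchine}, $\E(\hat\beta)\ge w_0\,\chi(\varrho/\sqrt3)\ge c/\sqrt n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1986)]{ABI86}
Alon, N., L. Babai, and A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. {\em Journal of Algorithms} 7, 567--583.

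\bibitem[Alquier et~al.(2019)]{ACL19}
Alquier, P., V. Cottet, and G. Lecu\'e (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. {\em The Annals of Statistics} 47, 2117--2144.

\bibitem[Bach(2010)]{Bach10}
Bach, F. (2010). Self-concordant analysis for logistic regression. {\em Electronic Journal of Statistics} 4, 384--414.

\bibitem[B\"uhlmann et~al.(2013)]{BRvdGZ13}
B\"uhlmann, P., P. R\"utimann, S. van de Geer, and C.-H. Zhang (2013). Correlated variables in regression: clustering and sparse estimation. {\em Journal of Statistical Planning and Inference} 143, 1835--1858.

\bibitem[B\"uhlmann and van~de Geer(2011)]{BvdG11}
B\"uhlmann, P. and S. van de Geer (2011). {\em Statistics for High-Dimensional Data}. Springer.

\bibitem[Celentano and Montanari(2022)]{CM22}
Celentano, M. and A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. {\em The Annals of Statistics} 50, 170--196.

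\bibitem[Christidis et~al.(2020)]{CLSZ20}
Christidis, A.-A., L. Lakshmanan, E. Smucler, and R. Zamar (2020). Split regularized regression. {\em Technometrics} 62, 330--338. arXiv:1712.03561.

\bibitem[Christidis et~al.(2021)]{CVZ21}
Christidis, A.-A., S. Van Aelst, and R. Zamar (2021). Data-driven logistic regression ensembles with applications in genomics. arXiv:2102.08591, revised version.

\bibitem[Christidis et~al.(2026)]{CVZ26}
Christidis, A.-A., S. Van Aelst, and R. Zamar (2026). Objective-driven ensembles: bridging the gap between interpretable sparsity and algorithmic prediction. arXiv:1812.05678, revised version.

\bibitem[Dalalyan et~al.(2017)]{DHL17}
Dalalyan, A.~S., M. Hebiri, and J. Lederer (2017). On the prediction performance of the Lasso. {\em Bernoulli} 23, 552--581.

\bibitem[Elsener and van~de Geer(2019)]{EvdG19}
Elsener, A. and S. van de Geer (2019). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. {\em IEEE Transactions on Information Theory} 65, 1452--1472.

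\bibitem[Loh and Wainwright(2015)]{LW15}
Loh, P.-L. and M.~J. Wainwright (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. {\em Journal of Machine Learning Research} 16, 559--616.

\bibitem[Pollard(1991)]{Pollard91}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. {\em Econometric Theory} 7, 186--199.

\bibitem[Ruben and Pehlevan(2023)]{RP23}
Ruben, B.~S. and C. Pehlevan (2023). Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. arXiv:2307.03176.

\bibitem[van~de Geer(2008)]{vdG08}
van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. {\em The Annals of Statistics} 36, 614--645.

\bibitem[Vershynin(2018)]{Vershynin18}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

\bibitem[Zhang et~al.(2017)]{ZWJ17}
Zhang, Y., M.~J. Wainwright, and M.~I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. {\em Electronic Journal of Statistics} 11, 752--799.

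\bibitem[Zou and Hastie(2005)]{ZH05}
Zou, H. and T. Hastie (2005). Regularization and variable selection via the elastic net. {\em Journal of the Royal Statistical Society: Series B} 67, 301--320.

\end{thebibliography}
\end{document}
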